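\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\En}{\mathcal E}

\begin{document}
\title{\bfseries Ground States of Two-Charge Ensembles on the Circle
with Nearly Equal Charges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask in what order two species of logarithmically repelling particles
arrange themselves on the unit circle at zero temperature. For charges $1$
and $1+\eps$, with $\eps>0$ below an absolute constant, we show that for any
numbers of particles the ground state is unique up to rotation and that the
species follow a balanced (Christoffel) word. If moreover $\eps$ is rational,
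the total charge is fixed and the composition is governed by a fugacity, then
the limiting composition is a complete devil's staircase, whose irrational
values give aperiodic local limits. The constant is not explicit, and the
proof does not cover the charge ratio $2$.
\end{abstract}

{\bf MSC2020:} 82B21, 82B05, 60B20, 52C23, 68R15

{\bf Keywords:} two-charge ensemble, log-gas, ground state, balanced word,
devil's staircase
\vspace{1cm}

When a circular ensemble is cooled, its particles settle on the vertices of a
regular polygon. With two kinds of particle there is a further, discrete,
choice to make. Every cyclic ordering of the charges supports its own stable
equilibrium, so there are in general exponentially many local minima of the
energy. Which is the lowest?

The question is prompted by the ensemble of Shum and Sinclair \cite{SS}, a
relative of those in \cite{F,RSX}. There, charges $1$ and $2$ share a fixed
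total charge $N$, and a fugacity $X$ controls the composition. At inverse
temperature $1$ and with $X=Nr$, they find that the fraction of the charge
carried by unit particles tends to the analytic function $2r\arctan(1/2r)$.

We answer the question when the two charges are close to each other, uniformly
in the number of particles. The species interleave as evenly as possible. The
analytic curve is replaced by a staircase which locks at every rational
composition, and we compute the lengths of its steps to leading order.

\section{The Two-Charge Model at Zero Temperature}

Place $L$ particles of charge $1$ and $M$ particles of charge $1+\eps$ at
points $\zeta_1,\dots,\zeta_n$ of the unit circle, numbered counterclockwise.
Here $n=L+M$, and we put $N=L+(1+\eps)M$ and $\rho=M/n$. The charge at
$\zeta_j$ is $q_j=1+\eps\sigma_j$, where $\sigma\in\{0,1\}^{\Z}$ is an
$n$-periodic \emph{word} with $M$ ones per period. The energy is
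\[
E=-\sum_{1\le j<k\le n}q_jq_k\log|\zeta_j-\zeta_k| .
\]
Let $\En(\sigma)$ be its minimum over the positions, the order being fixed. A
\emph{ground state} minimizes $E$ over both the positions and the order.

For $\rho\in[0,1]$ and $t\in\R$ define
\[
\sigma^{\rho,t}_j=\lfloor j\rho+t\rfloor-\lfloor (j-1)\rho+t\rfloor .
\]
The word $\sigma^*=\sigma^{M/n,0}$ and its shifts are called \emph{balanced}.
To measure how far another word is from balanced, put
$s_{j,m}=\sigma_{j+1}+\dots+\sigma_{j+m}$ and
\[
\mathcal D(\sigma)=\frac12\sum_{m\ge2}W(m)\sum_{j=1}^n
\bigl(s_{j,m}-\lfloor m\rho\rfloor\bigr)
\bigl(s_{j,m}-\lfloor m\rho\rfloor-1\bigr),
\]
where
\begin{equation}\label{eq:W}
W(m)=4\int_0^\infty\frac{t\sinh^2(\pi t)}{1+t^2}\,e^{-2\pi mt}\,dt
\;\sim\;\frac{3}{2\pi^2m^4}\qquad(m\to\infty).
\end{equation}
Every term of $\mathcal D(\sigma)$ is nonnegative, and the sum vanishes
exactly when $\sigma$ is balanced.

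\begin{thm}\label{thm:1}
There are absolute constants $\eps_0,C_0>0$, with $C_0\eps_0<1$, such that for
$0<\eps<\eps_0$, all $L,M$ and all words $\sigma$,
\[
(1-C_0\eps)\,\eps^2\mathcal D(\sigma)\le\En(\sigma)-\En(\sigma^*)
\le(1+C_0\eps)\,\eps^2\mathcal D(\sigma).
\]
In particular the ground state is unique up to rotation, and its word is
balanced.
\end{thm}

The point is that $\eps_0$ does not depend on $n$. Whether a word is balanced
can hinge on two exchanges of neighbors a distance $d$ apart, and these
interact with energy only of order $\eps^2d^{-4}$. All higher orders in $\eps$
must therefore be shown to decay like $d^{-4}$ as well, although the potential
itself does not decay. We will deduce this from the fact that an exchange
conserves both $\sum q_j$ and $\sum q_j^2$.

By scaling, the theorem applies to integer charges $k$ and $k+1$ for all large
$k$. The model of \cite{SS} has $k=1$, and we leave that case open. We expect
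its ground states to be balanced too. For $\eps=1$ and $L=M=2$, a direct
calculation shows that the word $0011$ lies above $0101$ by
\[
-\log\Bigl[\bigl(\tfrac{13}{45}\bigr)^{1/2}\bigl(\tfrac{13}{18}\bigr)^2
\bigl(\tfrac{169}{90}\bigr)^2\Bigr]\approx0.0115,
\]
while $\mathcal D(0011)\approx0.0132$.

\section{Global Statistics}

Now let $\eps$ be rational and $N$ a positive integer, and let $(L,M)$ range
over the solutions of $L+(1+\eps)M=N$. Following \cite{SS}, give a
configuration the weight $X^Le^{-bE}/(L!\,M!)$, where $b$ is the inverse
temperature. The scaling of the fugacity which allows both species to survive
at low temperature is
\[
X=\bigl(rN^{\eps/2}\bigr)^b,\qquad r>0 .
\]
As $b\to\infty$ with $N$ fixed, the ensemble concentrates on the minimizers of
$E-L\log(rN^{\eps/2})$. Let $\rho_N(r)$ be the value of $M/(L+M)$ at any one
of them.

\begin{thm}\label{thm:2}
Let $\eps\in(0,\eps_0)$ be rational. Then
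$\rho(r)=\lim_{N\to\infty}\rho_N(r)$ exists for every $r>0$, and is continuous
and nonincreasing. It has the following properties, with absolute implied
constants.
\begin{itemize}
\item The values of $\log r$ for which $0<\rho(r)<1$ form an interval of
length $(1+O(\eps))\,(\gamma-\frac12)\,\eps^2$, where $\gamma$ is Euler's
constant.
\item Each reduced fraction $p/m\in(0,1)$ is taken on an interval of values of
$\log r$ of length
\[
(1+O(\eps))\,\eps^2\sum_{k\ge1}km\,W(km)>0 .
\]
\item Each irrational number in $(0,1)$ is taken exactly once, and $\rho(r)$
is rational for almost every $r$.
\end{itemize}
\end{thm}

Thus $\rho(r)$ is a complete devil's staircase, and so is the limit
$(1-\rho)/(1+\eps\rho)$ of $L/N$. By \eqref{eq:W}, the sum in the second item
is asymptotic to $3\zeta(3)/(2\pi^2m^3)$ for large $m$.

\section{Local Statistics}

Write $\zeta_j=e^{2\pi ix_j/N}$, with $x_j$ increasing and $x_{j+n}=x_j+N$, so
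that the charge has mean density one on the line. The limiting positions are
described by the function
\[
T(z)=\sum_{j\in\Z}\frac{q_j^2}{(z-x_j)^2}.
\]

\begin{thm}\label{thm:3}
Let $0<\eps<\eps_0$, and suppose $n\to\infty$ and $M/n\to\rho$. Number the
particles of the ground state from a uniformly chosen one, placed at $x_0=0$.
Then $(\sigma_j,x_j)_{j\in\Z}$ converges in distribution, in the product
topology, to the following process.
\begin{itemize}
\item The word is $\sigma^{\rho,t}$, with $t$ uniform on $[0,1)$.
\item Given the word, $(x_j)$ is the only sequence with $x_0=0$ and
$\sup_j|x_{j+1}-x_j-1|<\eta$ for which the minimum of $T$ on every interval
$(x_j,x_{j+1})$ is $\pi^2$. Here $\eta>0$ is an absolute constant.
\end{itemize}
In particular the limit is periodic if and only if $\rho$ is rational.
\end{thm}

\section{Acknowledgments}

Crystallization of the one-dimensional log-gas with one species is classical
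on the circle, and is treated in infinite volume in \cite{SaSe,Le}. For two
species, the closest results we know take the order as given. Forrester and
Rogers \cite{FR} and Johnson and Simanek \cite{JS} find equilibria on the
circle for prescribed arrangements. B\'etermin, Kn\"upfer and Nolte \cite{BKN}
prove crystallization for chains which are assumed to alternate, and mention
other compositions as a further problem. Radin \cite{Ra} obtained
quasiperiodic ground states in a planar continuum mixture by designing
short-range potentials.

Balanced ground states of lattice gases with convex repulsion were found by
Hubbard \cite{Hu} and by Pokrovsky and Uimin \cite{PU}, and the staircase by
Bak and Bruinsma \cite{BB}; see \cite{SX} for a recent rigorous account. Our
comparison energy $H$ is such a lattice gas, and \eqref{eq:eH} is their
formula. Lemma~\ref{lem:sub} is the known maximum and minimum argument of
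Aubry--Mather theory \cite{AL}; compare Hajek \cite{Ha}. The field energy in
Lemma~\ref{lem:local} is adapted from \cite{SaSe,BS}. Identity \eqref{eq:sq}
is in the tradition of Stieltjes, and equioscillation of sums like $T$ is
studied in \cite{ABE,FNR}. The new ingredients are Lemma~\ref{lem:key} and
Proposition~\ref{prop:ex}, which control the many-body energy left after the
positions have relaxed.

\section{Proofs}

Throughout, $C$, $c$ and all implied constants are absolute. In particular
they do not depend on $n$.

\subsection{Equilibria}

We first allow arbitrary $n$-periodic charges $q_j>0$, with
$N=q_1+\dots+q_n$. On the set $x_1<\dots<x_n<x_1+N$, the energy
\[
E=-\sum_{j<k}q_jq_k\log\Bigl(2\sin\frac{\pi(x_k-x_j)}N\Bigr)
\]
tends to infinity at the boundary, and its Hessian is positive definite modulo
translations. So it has one critical point up to translation, the
\emph{equilibrium}, which is real analytic in $q$. Its energy $\En(q)$
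satisfies
\[
U_j:=\frac{\partial\En}{\partial q_j}
=-\sum_{l=j-n+1}^{j-1}q_l\log\Bigl(2\sin\frac{\pi(x_j-x_l)}N\Bigr).
\]
Introduce the field
\[
\Omega(z)=\frac\pi N\sum_{l=1}^nq_l\cot\frac{\pi(z-x_l)}N,
\]
which tends to $\mp i\pi$ as $z\to\pm i\infty$. The equilibrium equations say
that its Laurent series at $x_j$ has no constant term:
\begin{equation}\label{eq:laurent}
\Omega(z)=\frac{q_j}{z-x_j}+\kappa_j(z-x_j)+\cdots .
\end{equation}
It follows that
\begin{equation}\label{eq:sq}
\Omega(z)^2+\pi^2=T(z),
\end{equation}
because the difference is entire, is periodic and vanishes at $\pm i\infty$.
Since $\Omega$ has a zero in every gap $(x_j,x_{j+1})$, the minimum of $T$ on
every gap is $\pi^2$. We use this property to solve for the gap lengths
$g_j=x_{j+1}-x_j$.

Put
\[
a_m=\sum_{p\ge|m|}\bigl(p+\tfrac12\bigr)^{-3},\qquad m\in\Z .
\]
Then $a_m\le C(1+|m|)^{-2}$, and
\begin{equation}\label{eq:a}
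a_0>8,\qquad
\sum_{m\in\Z}a_m=\sum_{p\ge0}\frac{2p+1}{(p+\frac12)^3}=\pi^2<10 .
\end{equation}
Let $\mathcal B_\delta$ be the open ball of radius $\delta$ about the constant
sequence $1$ in $\ell^\infty(\Z,\C)$.

\begin{lemma}\label{lem:gaps}
There are $\delta,\eta>0$ and a holomorphic map
$g:\mathcal B_\delta\to\mathcal B_{\eta/2}$, commuting with the shift and
satisfying $\|g(q)-1\|_\infty\le C\|q-1\|_\infty$, such that for real $q$:
\begin{enumerate}
\item $g(q)$ is the only real sequence of gaps in $\mathcal B_\eta$ for which
$T$ has minimum $\pi^2$ on every gap;
\item $g$ is continuous for coordinatewise convergence;
\item if $q$ is periodic, $g(q)$ is the sequence of gaps of the equilibrium.
\end{enumerate}
\end{lemma}

\begin{proof}
For $q,g\in\mathcal B_\eta$ we have $x_l-x_k=(l-k)(1+O(\eta))$. Hence
$T(x_k+z)=\pi^2/\sin^2\pi z+O(\eta)$ for $|z-\frac12|\le\frac14$. For small
$\eta$, Rouch\'e's theorem shows that this function has exactly one critical
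point in $|z-\frac12|<\frac18$. Call the critical value $\mu_k(q,g)$. For real
data it is the minimum of $T$ on the gap, by convexity.

The map $\mu=(\mu_k)$ is bounded and has holomorphic coordinates, so it is
holomorphic into $\ell^\infty$. At $q=g=1$, termwise differentiation gives
$\partial\mu_k/\partial g_l=-2a_{k-l}$. By \eqref{eq:a} this convolution is
diagonally dominant, hence invertible on $\ell^\infty$. The implicit function
theorem for the equations $\mu_k=\pi^2$ now gives the map $g$, after
decreasing $\eta$ and choosing $\delta$. Its uniqueness clause gives reality,
commutation with the shift, and (1).

If a sequence of charges converges coordinatewise to $q$, then every
coordinatewise limit point of the gaps solves the equations for $q$, by
dominated convergence. So (1) implies (2). Finally, the equilibrium gaps of an
$n$-periodic $q$ tend to $1$ as $q\to1$, so by (1) they agree with $g(q)$ near
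$q=1$. Both are real analytic in $(q_1,\dots,q_n)$, which gives (3).
\end{proof}

For complex $n$-periodic $q\in\mathcal B_\delta$, define the $x_j$ by $x_0=0$
and the gaps $g(q)$. The identities $x_{j+n}=x_j+N$, \eqref{eq:laurent} and
\eqref{eq:sq} persist by analytic continuation. For $0<k-j<n$, both
$(x_k-x_j)/N$ and $(x_{j+n}-x_k)/N$ have positive real part, and hence so does
$\sin(\pi(x_k-x_j)/N)$. Thus $\En$ and $U_j$ extend holomorphically, with
principal logarithms.

\subsection{The Hessian in the Charges}

An \emph{arc} is a set of at most three consecutive residues modulo $n$, which
we also regard as a periodic subset of $\Z$.

\begin{lemma}\label{lem:key}
If $\delta$ is small enough, the following holds for every $n$-periodic
$q\in\mathcal B_\delta$. Let $v,w\in\C^{\Z/n\Z}$ be supported on disjoint arcs
$I,J$, with entries of modulus at most $1$ and $\sum v_l=\sum w_l=0$. Then
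$|\partial_v\partial_w\En(q)|\le C$. If also $\sum q_lv_l=\sum q_lw_l=0$, then
\[
|\partial_v\partial_w\En(q)|\le C\operatorname{dist}(I,J)^{-4}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: vertical lines.} Let $\Gamma_k$ be the line $z=x_k+\frac14+iy$,
$y\in\R$, oriented upward. On it,
\begin{equation}\label{eq:line}
\begin{aligned}
z-x_l&=(k-l+\tfrac14+iy)(1+O(\delta)),\\
\Omega(z)&=\pi\cot\bigl(\pi(\tfrac14+iy)\bigr)(1+O(\delta)).
\end{aligned}
\end{equation}
The second estimate follows from the first and \eqref{eq:sq}, because this
cotangent has modulus $1$. The sign is determined by letting $y\to\infty$. In
particular $|\Omega|\ge c$ and $|z-x_l|\ge c(1+|y|+|k-l|)$ on $\Gamma_k$.

\emph{Step 2: an equation for the displacements.} For a constant $s$ to be
chosen, put $u_l=\partial_vx_l+s$ and $\Omega_v=\partial_v\Omega-s\Omega'$.
This amounts to translating the configuration as $q$ varies. Since
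$\partial_vN=0$, the sequence $u$ is periodic, and $\Omega_v$ decays
exponentially at both ends of any vertical strip. Differentiating
\eqref{eq:laurent} and \eqref{eq:sq} gives
\begin{align}
\Omega_v&=\frac{q_ju_j}{(z-x_j)^2}+\frac{v_j}{z-x_j}-\kappa_ju_j+\cdots,
\label{eq:dl}\\
\Omega\,\Omega_v&=Y(z)+\sum_{l\in\Z}\frac{q_l^2u_l}{(z-x_l)^3},
\qquad Y(z)=\sum_{l\in\Z}\frac{q_lv_l}{(z-x_l)^2}.\label{eq:dsq}
\end{align}
Let $A_k=\frac1{2\pi i}\int_{\Gamma_k}\Omega_v\,dz$. By the residue theorem,
$A_k-A_{k-1}=v_k$. Increasing $s$ by $1$ increases every $A_k$ by $1$. We may
therefore choose $s$ so that $A_k=0$ for $k\notin I$, and then $|A_k|\le3$ on
$I$. Dividing \eqref{eq:dsq} by $\Omega$ and integrating, we get
\begin{equation}\label{eq:B}
\sum_{l\in\Z}B_{kl}u_l=A_k-\frac1{2\pi i}\int_{\Gamma_k}\frac Y\Omega\,dz,
\qquad
B_{kl}=\frac1{2\pi i}\int_{\Gamma_k}\frac{q_l^2\,dz}{(z-x_l)^3\,\Omega}.
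\end{equation}
When $q=1$ we have $\Omega=\pi\cot\pi z$, and closing the contour on the side
away from $x_l$ gives $B_{kl}=\pi^{-2}a_{k-l}$. By \eqref{eq:line}, in general
\[
B_{kl}=\pi^{-2}a_{k-l}+O\bigl(\delta(1+|k-l|)^{-2}\bigr).
\]
For small $\delta$, \eqref{eq:a} then yields
\begin{equation}\label{eq:dom}
|B_{kk}|\ge\tfrac34,\qquad\sum_{l\ne k}|B_{kl}|\le\tfrac14,\qquad
|B_{kl}|\le C(1+|k-l|)^{-2}.
\end{equation}

\emph{Step 3: bounds on $\Omega_v$.} The function $Y$ is a sum of at most
three terms $q_lv_l(\pi/N)^2\sin^{-2}(\pi(z-x_l)/N)$. Since
$|\sin\pi z|\ge c\operatorname{dist}(z,\Z)$ on $\C$, we have
$|Y|\le C(1+|y|)^{-2}$ on $\Gamma_k$. So \eqref{eq:B} and \eqref{eq:dom} give
$\|u\|_\infty\le C$, and \eqref{eq:dsq} gives
\begin{equation}\label{eq:crude}
\int_{\Gamma_k}|\Omega_v|\,|dz|\le C .
\end{equation}

Suppose now that $\sum q_lv_l=0$, and let $d_k=\operatorname{dist}(k,I)$. The
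copy of $I$ containing $l$ then contributes $O((1+|y|+|k-l|)^{-3})$ to $Y$.
Hence $\int_{\Gamma_k}|Y|\,|dz|$, and with it the right side of \eqref{eq:B},
is $O((1+d_k)^{-2})$. Put $\omega_k=(R+d_k)^{-2}$. We claim that, for a large
absolute integer $R$,
\begin{equation}\label{eq:weight}
\sum_{l\ne k}|B_{kl}|\,\omega_l\le\tfrac12\omega_k,\qquad
\sum_{l\in\Z}\frac{\omega_l}{(1+|k-l|)^2}\le C\omega_k .
\end{equation}

Let $K=R+d_k$. If $|l-k|\le K/10$ then $\omega_l\le\frac{100}{81}\omega_k$, so
these $l$ contribute at most $\frac13\omega_k$ to the first sum and $C\omega_k$
to the second. Next, the sum of $\omega_l$ over any $K$ consecutive integers
is at most $C/R$. Indeed, if $K\le n$ it is at most the sum over one period. If
$K>n$, then $d_k\le n/2$ forces $K<2R$, and the sum is at most $K/R^2$. Cutting
the range $|l-k|>K/10$ into blocks of length $K$, we see that it contributes at
most $CK^{-2}/R=C\omega_k/R$ to either sum. This proves \eqref{eq:weight}.

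The number $Q=\max_k|u_k|/\omega_k$ is finite by periodicity. From
\eqref{eq:B}, \eqref{eq:dom} and \eqref{eq:weight} we get
$\frac34Q\le C+\frac12Q$, so $|u_k|\le C\omega_k$. Inserting this in
\eqref{eq:dsq} and using \eqref{eq:weight} again,
\begin{equation}\label{eq:fine}
\int_{\Gamma_k}|\Omega_v|\,|dz|\le C(1+d_k)^{-2}.
\end{equation}
The same construction for $w$ gives displacements $\tilde u_l$ and a function
$\Omega_w$, with the corresponding bounds.

\emph{Step 4: a contour formula.} Choose $k<k'$ so that $\{k+1,\dots,k'\}$
contains one copy of $J$ and does not meet $I$. In the strip between
$\Gamma_k$ and $\Gamma_{k'}$, all residues of $\Omega_v$ vanish. So it has a
meromorphic primitive $F$ there, with $F(+i\infty)=0$. By \eqref{eq:dl}, at
each $x_j$ in the strip
\[
F(z)=-\frac{q_ju_j}{z-x_j}+F_j-\kappa_ju_j(z-x_j)+\cdots
\]
for some $F_j$. Therefore
\[
\operatorname*{Res}_{x_j}F\,\Omega_w
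=q_j\kappa_ju_j\tilde u_j+F_jw_j-q_j\kappa_ju_j\tilde u_j=F_jw_j .
\]
Up to an additive constant,
\[
F(z)=\sum_{l=1}^n\Bigl(v_l\log\sin\frac{\pi(z-x_l)}N
-\frac\pi Nq_lu_l\cot\frac{\pi(z-x_l)}N\Bigr).
\]
Compare this with $\partial_vU_j$, in which the coefficient of $u_j$ vanishes
by the equilibrium equation. We find that $F_j+\partial_vU_j$ is the same for
all $j$ in our copy of $J$. Since $\sum w_j=0$, the residue theorem gives
\[
\partial_v\partial_w\En=\sum_jw_j\,\partial_vU_j
=-\frac1{2\pi i}\Bigl(\int_{\Gamma_{k'}}-\int_{\Gamma_k}\Bigr)F\,\Omega_w\,dz .
\]
On either line $\Gamma$ we have $|F|\le\int_\Gamma|\Omega_v|\,|dz|$. The first
assertion thus follows from \eqref{eq:crude}. For the second we may assume
$d=\operatorname{dist}(I,J)\ge4$. Take $k$ and $k'$ at distance
$\lfloor d/2\rfloor$ on either side of the copy of $J$, and apply
\eqref{eq:fine} to both $v$ and $w$.
\end{proof}

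At equal charges the Hessian can be computed exactly. Let $\mathbf e_i$ denote
the standard basis of $\C^{\Z/n\Z}$, and for $j-i\not\equiv0,\pm1\pmod n$ put
\[
W_{ij}=\sum_{p\in\Z}W(|j-i+pn|).
\]

\begin{lemma}\label{lem:lin}
For such $i,j$, let $v=\mathbf e_i-\mathbf e_{i+1}$ and
$w=\mathbf e_j-\mathbf e_{j+1}$. Then $\partial_v\partial_w\En(1)=-W_{ij}$.
\end{lemma}

\begin{proof}
Put $q_l=1+\xi_l$ with $\sum\xi_l=0$, and $x_l=l+u_l$. The quadratic part of
$E$ is
$\frac12\langle\xi,G_0\xi\rangle+\langle u,G_1\xi\rangle
+\frac12\langle u,G_2u\rangle$, where the $G_i$ are circulant. At the frequency
$\alpha\in\{1/n,\dots,(n-1)/n\}$ their multipliers satisfy
\begin{align*}
\hat G_0&=-\sum_{l=1}^{n-1}\log\Bigl(2\sin\frac{\pi l}n\Bigr)\cos2\pi l\alpha
=-\frac{\psi(\alpha)+\psi(1-\alpha)}2-\gamma-\log n,\\
|\hat G_1|&=\Bigl|\frac\pi n\sum_{l=1}^{n-1}\cot\frac{\pi l}n\,
\sin2\pi l\alpha\Bigr|=\pi|1-2\alpha|,\\
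\hat G_2&=\frac{\pi^2}{n^2}\sum_{l=1}^{n-1}
\frac{1-\cos2\pi l\alpha}{\sin^2(\pi l/n)}=2\pi^2\alpha(1-\alpha).
\end{align*}
The first line is Gauss's formula for the digamma function $\psi$. Minimizing
over $u$ shows that, on vectors with sum zero, the Hessian of $\En$ has
multiplier $\hat G_0-|\hat G_1|^2/\hat G_2$. Since
$\psi(1+\alpha)=\psi(\alpha)+1/\alpha$, this is a constant plus
\[
\varphi(\alpha)=-\tfrac12\bigl(\psi(1+\alpha)+\psi(2-\alpha)\bigr).
\]
The constant contributes nothing, as $v$ and $w$ have disjoint supports.

By the partial fraction expansion of $\psi$ and a rotation of the contour, the
Fourier coefficients of $\varphi$ on $[0,1]$ are, for $m\neq0$,
\begin{equation}\label{eq:V}
V(m)=\int_1^\infty\frac{\cos2\pi ms}s\,ds
=\int_0^\infty\frac{t\,e^{-2\pi|m|t}}{1+t^2}\,dt .
\end{equation}
They are summable, so the circulant with multiplier $\varphi$ has entries
$\sum_pV(k-l+pn)$. It remains to note that $V(m+1)-2V(m)+V(m-1)=W(|m|)$ for
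$|m|\ge2$.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:1}}

Suppose $(\sigma_i,\sigma_{i+1})=(\sigma_j,\sigma_{j+1})=(0,1)$ with
$i\not\equiv j\pmod n$. The two pairs are then disjoint. Let $\sigma^i$,
$\sigma^j$ and $\sigma^{ij}$ be the words obtained by exchanging, in every
period, the letters of the first pair, the second pair, or both. For a
function $G$ on words put
\[
\Delta_{ij}G=G(\sigma^{ij})-G(\sigma^i)-G(\sigma^j)+G(\sigma).
\]

\begin{prop}\label{prop:ex}
For $0<\eps\le\delta/2$ we have
$\Delta_{ij}\En=-(1+O(\eps))\,\eps^2W_{ij}$, uniformly in $n,\sigma,i,j$.
\end{prop}

\begin{proof}
Let $d$ be the distance between $i$ and $j$ modulo $n$, and allow complex
$\eps$ with $|\eps|\le\delta/2$. We perform the two exchanges along real paths
of bounded speed, with parameters $t,t'\in[0,1]$.

If $d\le10$, use straight segments. If $d>10$, move the triple
$(\sigma_i,\sigma_{i+1},\sigma_{i+2})$ from $(0,1,\sigma_{i+2})$ to
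$(1,0,\sigma_{i+2})$ along the circle in $\R^3$ on which its sum and its sum of
squares are constant, and do the same at $j$. All entries have modulus at most
$\sqrt2$, so $q=1+\eps\sigma(t,t')$ lies in $\mathcal B_\delta$. With
$v=\partial_t\sigma$ and $w=\partial_{t'}\sigma$,
\[
\eps^{-2}\Delta_{ij}\En
=\int_0^1\!\!\int_0^1(\partial_v\partial_w\En)(q)\,dt\,dt' .
\]
In both cases $\sum v_l=\sum w_l=0$. On the circles we also have
$\sum q_lv_l=\sum v_l+\eps\sum\sigma_lv_l=0$, and likewise for $w$.

By Lemma~\ref{lem:key}, the double integral is a holomorphic function of
$\eps$ bounded by $Cd^{-4}$. By Lemma~\ref{lem:lin} and bilinearity, its value
at $\eps=0$ is $-W_{ij}$. The Schwarz lemma shows that it differs from this
value by at most $C|\eps|d^{-4}$. Finally $W_{ij}\ge W(d)\ge cd^{-4}$.
\end{proof}

\begin{lemma}\label{lem:sub}
Let $G$ be a shift invariant function on the words with given $n$ and $M$, and
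suppose every $\Delta_{ij}G$ is negative. Then the minimizers of $G$ are
exactly the balanced words.
\end{lemma}

\begin{proof}
We may assume $0<M<n$. A \emph{height} of $\sigma$ is a function $h:\Z\to\Z$
with $h_j-h_{j-1}=\sigma_j$, and we regard $G$ as a function of heights.
Heights are closed under the pointwise maximum $\vee$ and minimum $\wedge$.
Passing from $\sigma$ to $\sigma^i$ raises $h$ by one on $i+n\Z$.

If $h\le h'$, then $h'$ can be reached from $h$ by such moves. It suffices to
find one move which stays below $h'$ when $h\ne h'$. If $h'-h$ is constant,
any move will do. Otherwise take a maximal interval $[k,l]$ on which $h'-h$
attains its maximum. The word of $h$ has $\sigma_k=0$ and $\sigma_{l+1}=1$, so
a move is available at some $i\in[k,l]$.

Now let $h$ and $h'$ be incomparable, and join $h\wedge h'$ to each of them by
a chain of moves. The two chains raise disjoint sets of sites. The maxima of
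their members therefore form a grid of heights, in which each square is of the
kind used to define $\Delta_{ij}$. Summing over the squares,
\[
G(h\vee h')+G(h\wedge h')<G(h)+G(h').
\]
So any two minimizers are comparable.

If $h$ is a minimizer, so is $j\mapsto h_{j+m}-l$ for all integers $m,l$.
Hence $h_{j+m}-h_j$ takes at most two consecutive values as $j$ varies. Its
mean is $m\rho$, so
\begin{equation}\label{eq:bal}
|h_{j+m}-h_j-m\rho|<1\qquad\text{for all }j,m .
\end{equation}
This gives $h_j=\lfloor j\rho+t\rfloor$ with $t=\max_k(h_k-k\rho)$. Since
$t\in\Z+\rho\Z$, the word is a shift of $\sigma^*$.
\end{proof}

Note that $\mathcal D(\sigma)=0$ also implies \eqref{eq:bal}, which justifies
the remark preceding Theorem~\ref{thm:1}. To finish the proof, put
\[
H(\sigma)=\frac12\sum_{m\ge2}W(m)\sum_{k=1}^n(h_{k+m}-h_k)^2 .
\]
Expanding the squares gives $\Delta_{ij}H=-W_{ij}$. Since $\sum_ks_{k,m}=mM$
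for every word, we also have $H(\sigma)-H(\sigma^*)=\mathcal D(\sigma)$. Take
$C_0$ larger than the implied constant in Proposition~\ref{prop:ex}, and
$\eps_0=\min(\delta/2,1/(2C_0))$. Then both
\begin{equation}\label{eq:two}
\En-(1-C_0\eps)\eps^2H\qquad\text{and}\qquad(1+C_0\eps)\eps^2H-\En
\end{equation}
satisfy the hypothesis of Lemma~\ref{lem:sub}. Both are therefore minimized by
$\sigma^*$, and this is the pair of inequalities in the theorem. Uniqueness of
the ground state follows, because each word has only one equilibrium up to
rotation. \qed

\subsection{The Proof of Theorem~\ref{thm:2}}

To compare different values of $L$ and $M$, we write the energy as a sum of
local terms. Let $\tau$ denote the shift.

\begin{lemma}\label{lem:local}
For $0<\eps<\eps_0$ there is a continuous function $\Phi$ on $\{0,1\}^{\Z}$
such that every $n$-periodic word satisfies
\[
\En(\sigma)+\frac{\log N}2\sum_{j=1}^nq_j^2=\sum_{j=1}^n\Phi(\tau^j\sigma).
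\]
\end{lemma}

\begin{proof}
For periodic $\sigma$, take the equilibrium with $x_0=0$. In the upper
half-plane $\operatorname{Im}\Omega<0$, so $T$ determines $\Omega$ there
through \eqref{eq:sq}. Let $S$ be the half-strip
$-g_{-1}/2<\operatorname{Re}z<g_0/2$, $\operatorname{Im}z>0$, and define
\[
\Phi(\sigma)=\lim_{t\to0}\Bigl(\frac1{2\pi}\iint_{S\cap\{|z|>t\}}
|\Omega+i\pi|^2\,dx\,dy+\frac{q_0^2}2\log2\pi t\Bigr).
\]
For $|z|\le\frac14$, \eqref{eq:sq} gives
$|\Omega+i\pi|^2=q_0^2|z|^{-2}+O(|z|^{-1})$. On the rest of $S$,
\[
|\Omega+i\pi|=\frac{|T|}{|\Omega-i\pi|}\le\frac{|T|}\pi\le\frac C{1+y}.
\]
If a sequence of periodic words converges coordinatewise, then so do the gaps,
by Lemma~\ref{lem:gaps}. Hence $T$ converges to a nonconstant holomorphic
function on the upper half-plane, and $\Omega$ converges almost everywhere. By
the two bounds and dominated convergence, $\Phi$ converges. Thus $\Phi$
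extends continuously to all words.

Now $|\Omega+i\pi|=|\nabla P|$ for the harmonic function
\[
P(z)=\sum_{l=1}^nq_l\log\bigl|1-e^{2\pi i(z-x_l)/N}\bigr| .
\]
Apply Green's identity to one period of the upper half-plane, with half-discs
of radius $t$ about the $x_j$ removed. On the real axis $P$ has mean zero and
constant normal derivative, so this part of the boundary contributes $o(1)$ as
$t\to0$. Near $x_j$, the function $P-q_j\log(2\pi|z-x_j|/N)$ is smooth, with
value $-U_j$ at $x_j$. The half-circle there contributes
$\pi q_j\bigl(U_j-q_j\log(2\pi t/N)\bigr)+o(1)$. Since $\sum q_jU_j=2\En$, the
identity follows.
\end{proof}

For a continuous function $\Psi$ on $\{0,1\}^{\Z}$, put
\[
e_\Psi(\rho)=\int_0^1\Psi(\sigma^{\rho,t})\,dt .
\]
This is continuous on $[0,1]$, because
\begin{equation}\label{eq:ae}
\sigma^{\rho',t}\to\sigma^{\rho,t}\quad\text{as }\rho'\to\rho,
\qquad\text{for }t\notin\Z+\rho\Z .
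\end{equation}
If $\rho=M/n$ and $t$ is uniform, then $\sigma^{\rho,t}$ is a uniformly random
shift of $\sigma^*$. So $ne_\Psi(\rho)=\sum_{j=1}^n\Psi(\tau^j\sigma^*)$.

We claim that $e_\Psi$ is convex whenever balanced words minimize
$\sum_{j=1}^n\Psi(\tau^j\sigma)$ for all $n$ and $M$. Take rational
$\rho_1,\rho_2$ and a large common denominator $n$, and concatenate their
balanced words of length $n$ into a word of period $2n$. By uniform continuity
of $\Psi$, the sum for this word is $ne_\Psi(\rho_1)+ne_\Psi(\rho_2)+o(n)$. It
is also at least $2ne_\Psi(\frac{\rho_1+\rho_2}2)$. Together with continuity,
this proves the claim.

The energy $H$ has the required form, with the continuous function
$\frac12\sum_mW(m)s_{0,m}^2$ in the role of $\Psi$. Write $e_H$ for the
corresponding average. The mean of $s_{0,m}^2=\lfloor m\rho+t\rfloor^2$ is
piecewise linear in $\rho$, and its slope jumps by $2m$ at each multiple of
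$1/m$. Hence, as a measure on $(0,1)$,
\begin{equation}\label{eq:eH}
e_H''=\sum_{m\ge2}mW(m)\sum_{p=1}^{m-1}\delta_{p/m}.
\end{equation}
The atom at a reduced fraction $p/m$ is $\sum_kkmW(km)$. Summation by parts and
\eqref{eq:V} show that the total mass is
\[
\sum_{m\ge2}m(m-1)W(m)=2\sum_{m\ge1}V(m)
=\varphi(0)-\int_0^1\varphi(\alpha)\,d\alpha=\gamma-\tfrac12 .
\]
Let $e=e_\Phi$. The logarithmic term in Lemma~\ref{lem:local} depends only on
$n$ and $M$, so the claim applies to both functions in \eqref{eq:two}. It
gives
\begin{equation}\label{eq:sand}
(1-C_0\eps)\,\eps^2e_H''\le e''\le(1+C_0\eps)\,\eps^2e_H'' .
\end{equation}
Thus $e''$ is a finite, purely atomic, positive measure, whose atoms are
exactly the rationals in $(0,1)$.

We return to the fugacity. Since $\sum q_j^2=(1+\eps)N-\eps L$ and
$N=n(1+\eps\rho)$, Theorem~\ref{thm:1} and Lemma~\ref{lem:local} show that the
minimum of $E-L\log(rN^{\eps/2})$ for given $L,M$ is
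\[
Nf_r(\rho)-\frac{1+\eps}2N\log N,\qquad
f_r(\rho)=\frac{e(\rho)-(1-\rho)\log r}{1+\eps\rho}.
\]
Away from the rationals,
\[
f_r'(\rho)=\frac{(1+\eps)(\log r-\Lambda(\rho))}{(1+\eps\rho)^2},\qquad
\Lambda(\rho)=\frac{\eps e(\rho)-(1+\eps\rho)e'(\rho)}{1+\eps}.
\]
As measures, $\Lambda'=-\frac{1+\eps\rho}{1+\eps}\,e''$. So $\Lambda$ is a
bounded, strictly decreasing, pure jump function.

It follows that $f_r$ has a unique minimizer $\rho(r)$ on $[0,1]$, namely the
generalized inverse of $\Lambda$ evaluated at $\log r$. This function is
continuous and nonincreasing. In the variable $\log r$, its steps at levels in
$(0,1)$ are the jumps of $\Lambda$, and their lengths add up to
$\Lambda(0+)-\Lambda(1-)$. The three listed properties now follow from
\eqref{eq:eH} and \eqref{eq:sand}.

Finally, since $\eps$ is rational, the values of $M/n$ allowed by the total
charge $N$ become dense in $[0,1]$ as $N\to\infty$. As $f_r$ is continuous and
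has a unique minimizer, $\rho_N(r)\to\rho(r)$. \qed

\subsection{The Proof of Theorem~\ref{thm:3}}

By Theorem~\ref{thm:1}, the word seen from a uniformly chosen particle has the
law of $\sigma^{M/n,t}$ with $t$ uniform. By \eqref{eq:ae}, this converges to
$\sigma^{\rho,t}$ for almost every $t$. By Lemma~\ref{lem:gaps}, the gaps are
$g(1+\eps\sigma)$, which is continuous in $\sigma$ and has the stated
characterization. The word $\sigma^{\rho,t}$ is periodic exactly when $\rho$
is rational, and then so are the gaps, since $g$ commutes with the shift. \qed

\end{document}
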